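# Exact Solution of Minimum Cost Generalized Flow Problems from Low-Precision Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized interior point algorithm that solves the minimum cost generalized flow problem exactly. Consider integer data on $n$ nodes and $m$ edges, with matrix entries at most $\gamma$ and other numbers at most $U$, and let $L=n\log(m\gamma)+\log U$. In expectation the algorithm makes $O(L\log m)$ calls to an arbitrary approximate solver and performs $\tilde O(mL)$ further bit operations. Each call is a problem of the same kind and nearly the same size, whose data and accuracy have only $O(\log m)$ bits.

With the solver of Jiang, Kapralov, Li and Sidford, charged as in their analysis, the expected time is $\tilde O((m+n^{3/2})L)$. The bound of Vaidya, Murray, and Kamath and Palmon is $\tilde O(m^{3/2}nL)$ operations on $L$-bit numbers. Our result covers all integer-data linear programs with at most two nonzeros per column, and their duals.

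## 1 Introduction

In a generalized network, every edge multiplies its flow by a gain factor. An edge that turns $\beta$ units at one node into $\alpha$ units at another is a matrix column with entries $-\beta$ and $\alpha$. Minimum cost generalized flow is therefore the linear program

$$\min c^Tx\qquad\text{s.t.}\quad Ax=b,\quad 0\le x\le u,\tag{1.1}$$

where the $n\times m$ matrix $A$ is *two-sparse*: each column has at most two nonzero entries. We allow arbitrary signs and infinite capacities, and assume $m\ge n\ge2$ and $u>0$. The data are integers. In absolute value, the entries of $A$ are at most $\gamma$, where $\gamma\ge2$, and all other finite data are at most $U$. Put

$$L=n\log(m\gamma)+\log U .$$

The notation $\tilde O$ hides powers of $\log(mL)$.

Kamath and Palmon [13] showed that interior point methods for flow problems become much cheaper when few digits are wanted. Both their iteration count and their word length are proportional to the number of digits. An exact answer needs about $L$ digits, so it pays the factor $L$ twice. Approximate solvers for generalized flow have since become far faster [6, 14, 11, 25]. Run to exact precision, however, they too need more iterations and longer numbers.

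We show that $L$ has to be paid only once, and that the approximate solver never has to see a long number. Problem (1.1) reduces to $O(L\log m)$ approximate problems with $O(\log m)$-bit data, at an overhead of $\tilde O(mL)$ bit operations (Theorem 3.2). With the solver of [11], the expected time is $\tilde O((m+n^{3/2})L)$ (Theorem 3.3).

| method | operations for an exact solution | length of numbers |
|---|---|---|
| Vaidya [22], Murray [16], Kamath and Palmon [13] | $m^{3/2}nL$ | $L$ |
| Daitch and Spielman [6] with Lee and Sidford [14] | $mn^{1/2}L^2$ | at least $L$ |
| Jiang, Kapralov, Li and Sidford [11] | $(m+n^{3/2})L^{O(1)}$ | at least $L$ |
| general linear programming [12] | $m^{\omega+o(1)}L$ | at least $L$ |
| this paper | $(m+n^{3/2})L$ | solver inputs have $O(\log m)$ bits; the rest is counted in bit operations |

Figure 1: Exact solution of generalized flow problems, without logarithmic factors. The three middle rows are approximation bounds evaluated at accuracy $2^{-\Theta(L)}$, and $\omega$ is the matrix multiplication exponent.

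For example, take polynomially bounded data and $m=\Theta(n)$. Our bound is $\tilde O(n^{2.5})$, while Theorem 8.4 of [13] uses $\tilde O(n^{3.5})$ operations on $\tilde O(n)$-bit numbers. For $m\ge n^{3/2}$ our bound is $\tilde O(mn)$. Any faster approximate solver improves the exact bound at once, down to $\tilde O(mL)$.

Combinatorial and strongly polynomial algorithms are also known. Wayne [24] gave a combinatorial algorithm for the minimum cost problem, and Dadush et al. [5] gave a strongly polynomial one. Strongly polynomial algorithms for all linear programs have recently been announced; see [26]. These algorithms have much higher degree in $m$ and $n$. Even without costs, the algorithm of Olver and Végh [18] uses $\tilde O(m^2n)$ arithmetic operations. For general programs, Ghadiri, Peng and Vempala [7] obtain bit complexity quadratic in the precision. Gleixner and Steffy [8] obtain exact solutions from polynomially many calls to a limited-precision oracle.

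Our bound is weakly polynomial and concerns a single commodity. Fractional gains must first be converted to the integer form (1.1). This is harmless when the gains have a short common denominator. When they have unrelated denominators, clearing these from the capacities can add $m\log\gamma$ to $L$.

The algorithm follows the central path by divide and conquer, keeping only enough digits for the stretch at hand. This scheme comes from the fast Euclidean algorithm of Lehmer [15] and Schönhage [21], and has also been used for lattice reduction [17]. Applying it to a network raises two difficulties.

First, the gains cannot simply be rounded. A cycle of gain $1+2^{-t}$ and capacity $2^t$ generates a whole unit of flow. We compute node labels under which rounding is safe, by an elimination modeled on Borůvka's spanning tree algorithm [3]. As in accurate computation with M-matrices [2], we store the column sums separately.

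Second, the rounded network still has edges on exponentially different scales, which an additive approximation cannot resolve. We show that every circuit fits one of five ways of grouping the scales, and that each grouping gives a network with polynomially bounded data. Here we build on the contraction of abundant edges [19], conformal decomposition [20] and iterative refinement [1].

Section 2 defines the programs on which the algorithm works. Section 3 presents the algorithm and the main theorems, and Section 4 analyzes its steps. Section 5 constructs the starting point. Section 6 justifies the rounding. Section 7 recovers the exact solution, and Section 8 gives consequences.

## 2 Generalized flow in local coordinates

We write $\chi_i$ for a unit vector and $\mathbf 1$ for the vector of ones. Products and quotients of vectors are taken coordinatewise. The norm of a matrix is its $\ell_1$ operator norm, and $\operatorname{dist}$ is $\ell_1$ distance. Put $\|y\|_A=\|A^Ty\|_\infty$. By duality,

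$$\operatorname{dist}(\xi,\ker A)=\max\{y^TA\xi:\|y\|_A\le1\}.\tag{2.1}$$

**Definition 2.1.** *Let $\Gamma\ge1$. A matrix $A$ is $\Gamma$-balanced if $\|\mathbf 1\|_A\le\Gamma$ and $\|y\|_\infty\le\Gamma\|y\|_A$ for all $y$. A matrix $\tilde A$ is $\rho$-close to $A$ if $\|y\|_{\tilde A-A}\le\rho\|y\|_A$ for all $y$.*

A balanced matrix has bounded column sums and full row rank. Its entries may still be enormous.

**Claim 2.1.** *Let $\tilde A$ be $\rho$-close to $A$, with $\rho\le1/2$.*

1. *$A$ is $2\rho$-close to $\tilde A$, and $P\tilde A$ is $\rho$-close to $PA$ for every matrix $P$.*
2. *If $A$ is $\Gamma$-balanced, then $\tilde A$ is $\Gamma/(1-\rho)$-balanced.*
3. *Every $\xi\in\ker\tilde A$ satisfies $\operatorname{dist}(\xi,\ker A)\le\rho\|\xi\|_1$.*

*Proof.* Parts 1 and 2 follow from $(1-\rho)\|y\|_A\le\|y\|_{\tilde A}\le(1+\rho)\|y\|_A$ and $\|y\|_{PA}=\|P^Ty\|_A$. For part 3, use $y^TA\xi=y^T(A-\tilde A)\xi$ in (2.1). □

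We represent column $e$ of a two-sparse matrix as

$$A_e=w_e(\chi_i-\chi_j)+\nu_e\chi_j .$$

Here $i=i(e)$ and $j=j(e)$ are its *ends*, $w_e$ is its *weight*, and $\nu_e$ is its *sum*. A column with fewer than two nonzero entries has weight zero.

The matrix is *stored with precision $\ell$* if the sums, and the weights of magnitude below 1, are multiples of $2^{-\ell}$, and the other weights are floating point numbers with $\ell$-bit mantissas. Every entry can then be evaluated to small relative error by at most one floating point subtraction. Section 6 shows that the exponents need only $O(\log(mL))$ bits.

**Claim 2.2.** *Let $A$ be $\Gamma$-balanced. Change each $w_e$ by at most $\rho\max(1,|w_e|)$ and each $\nu_e$ by at most $\rho$. The resulting matrix $\tilde A$ is $3\Gamma^2\rho$-close to $A$.*

*Proof.* If $|w_e|<1$, then $|y^T(\tilde A_e-A_e)|\le3\rho\|y\|_\infty\le3\Gamma\rho\|y\|_A$. Otherwise $\tilde w_e=(1+\eta)w_e$ with $|\eta|\le\rho$, and

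$$\tilde A_e-A_e=\eta A_e+\bigl(\tilde\nu_e-(1+\eta)\nu_e\bigr)\chi_j .$$

Hence $|y^T(\tilde A_e-A_e)|\le\rho\bigl(1+(1+\Gamma)\Gamma\bigr)\|y\|_A$. □

Each variable has two slacks, so there are $N=2m$ slacks in all. The next definition describes a program rescaled at a nearly central point.

**Definition 2.2.** *A local program $\mathcal P=(A,C,p,q)$ consists of a two-sparse $n\times m$ matrix $A$, vectors $p,q\in[1/2,2]^N$, and an $N\times m$ matrix $C$. Column $e$ of $C$ is supported on rows $2e-1$ and $2e$, and its $\ell_1$ norm lies in $[1/2,2]$. With $\mathcal W=C\ker A$, the program is*

$$\min q^Tz\qquad\text{s.t.}\quad z\in p+\mathcal W,\quad z\ge0 .$$

Note that $\frac12\|\xi\|_1\le\|C\xi\|_1\le2\|\xi\|_1$. The *central point* $z_{\mathcal P}(\mu)$ is the unique minimizer of $q^Tz/\mu-\sum_j\ln z_j$ on the feasible set. It is characterized by

$$z\in p+\mathcal W,\qquad z>0,\qquad s:=\mu/z\in q+\mathcal W^\perp .$$

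Its objective value is within $z^Ts=N\mu$ of the optimum. The following bound is standard; see [23].

**Claim 2.3.** *For $\mu\le1$, the central point satisfies $\|z\|_1+\|s\|_1\le10N$. In particular, $\mu/(10N)\le z_j\le10N$.*

*Proof.* Since $(z-p)^T(s-q)=0$, we have $q^Tz+p^Ts=N\mu+p^Tq\le5N$. □

## 3 The Algorithm

**Definition 3.1.** *An approximate solver receives $\delta>0$ and a feasible two-sparse program (1.1) with rational data and finite capacities. It returns $x$ with $0\le x\le u$ and $\|Ax-b\|_\infty\le\delta$, whose cost is at most $\delta$ above the optimum.*

*A call is small if the program has at most $2n$ rows and $O(m\log m)$ columns, and $\delta$ and all data are binary fixed point numbers with $O(\log m)$ digits.*

Fix

$$K=20m^5,\qquad\epsilon=\frac1{120KN}.$$

We call $\hat z$ an *$\eta$-estimate* of $z$ if $|\ln(\hat z_j/z_j)|\le\eta$ for all $j$.

**Definition 3.2.** *A local program is $t$-short if its matrix is $K$-balanced and all its data are stored with precision $O(t\log m)$.*

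*It is $t$-accessible if its matrix is $m^{O(t)}$-balanced and stored with precision $O(t\log m)$, and $C,p,q$ can be computed to any precision $O(t\log m)$ in $\tilde O(mt)$ bit operations.*

The algorithm uses three procedures.

- TRUNCATE$(\mathcal P,t)$ turns a $t$-accessible program into a $t$-short one. The new central point at $\mu=2^{-t}$ is an $\epsilon2^{-t}$-estimate of the old one (Theorem 6.1).
- RECENTER$(\mathcal P,\hat z,t)$ takes a $2t$-short program and a $3\epsilon$-estimate $\hat z$ of $z_{\mathcal P}(2^{-t})$. It gives a $t$-accessible program $\mathcal P'$ with $z_{\mathcal P'}(\mu)=z_{\mathcal P}(2^{-t}\mu)/\hat z$ for all $\mu$ (Theorem 4.2).
- HALVE$(\mathcal P)$ takes a $1$-short program and returns an $\epsilon$-estimate of $z_{\mathcal P}(1/2)$ (Theorem 4.3).

Only HALVE calls the approximate solver. For $t$ a power of two, the following procedure estimates $z_{\mathcal P}(2^{-t})$.

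**FOLLOW$(\mathcal P,t)$:**

1. If $t=1$, return HALVE$(\mathcal P)$.
2. Set $\hat z=$ FOLLOW$($TRUNCATE$(\mathcal P,t/2),\,t/2)$.
3. Set $\mathcal P'=$ RECENTER$(\mathcal P,\hat z,t/2)$.
4. Set $\hat z'=$ FOLLOW$($TRUNCATE$(\mathcal P',t/2),\,t/2)$.
5. Return $\hat z\hat z'$.

**Theorem 3.1.** *If $\mathcal P$ is $t$-short, then FOLLOW$(\mathcal P,t)$ returns a $2\epsilon$-estimate of $z_{\mathcal P}(2^{-t})$. It uses $O(t\log m)$ small calls and $\tilde O(mt)$ other bit operations.*

*Proof.* Define $\eta_1=\epsilon$ and $\eta_t=\eta_{t/2}+\epsilon2^{-t/2}$, so that $\eta_t<2\epsilon$. We show by induction that the output is an $\eta_t$-estimate. The case $t=1$ is Theorem 4.3.

For $t>1$, the induction hypothesis and Theorem 6.1 make $\hat z$ an $\eta_t$-estimate of $z_{\mathcal P}(2^{-t/2})$. So step 3 is legitimate. For the same reason, $\hat z'$ is an $\eta_t$-estimate of

$$z_{\mathcal P'}(2^{-t/2})=z_{\mathcal P}(2^{-t})/\hat z .$$

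Multiplying by $\hat z$ completes the induction. The error of the first half does not enter the output.

The output is a product of $t$ vectors with $O(\log m)$-bit entries, so its entries have $O(t\log m)$ bits. Apart from the recursive calls, the work is $\tilde O(mt)$. The recursion has depth $\log t$ and $t$ leaves, which gives the stated bounds. □

Our main result combines this procedure with Sections 5 and 7.

**Theorem 3.2.** *Given any approximate solver, a randomized algorithm solves every two-sparse program (1.1) with integer data exactly. It returns optimal primal and dual solutions, or correctly reports infeasibility or unboundedness. In expectation it uses $O(L\log m)$ small calls and $\tilde O(mL)$ other bit operations.*

*Proof.* Theorem 5.1 supplies a local program that is $t_0$-accessible, where $t_0=\Theta(L)$ is the power of two chosen in Theorem 7.1. Apply TRUNCATE and FOLLOW with parameter $t_0$. By Theorem 7.1, the resulting estimate identifies an optimal basis of the extended program of Section 5, with probability at least $1-2^{-L}$. We check optimality exactly and start again on failure. Claim 5.1 then gives the answer to (1.1). □

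Jiang, Kapralov, Li and Sidford [11] give a randomized approximate solver that succeeds with high probability. Its running time is $\tilde O\bigl((m+n^{3/2})\operatorname{polylog}(W/\delta)\bigr)$, where $W$ bounds the magnitudes of the nonzero data and of their inverses. Columns with two entries of the same sign cause no difficulty, since doubling the rows and columns turns them into edges with gains [9].

**Theorem 3.3.** *A two-sparse program (1.1) with integer data can be solved exactly in expected time $\tilde O((m+n^{3/2})L)$. Here the small calls are charged as in [11], and all other work is counted in bit operations.*

*Proof.* A small call takes time $\tilde O(m+n^{3/2})$. Repeat each call $O(\log(mL))$ times, and keep the cheapest answer that satisfies the bounds and the residual condition. With probability at least $3/4$, all calls of a run then succeed. A run that exceeds its time bound or fails the final check is restarted. □

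## 4 Analysis of the steps

Subsection 4.1 shows how to balance a matrix and project onto its kernel. Subsections 4.2 and 4.3 describe RECENTER and HALVE.

### 4.1 Balancing the matrix by elimination

**Theorem 4.1.** *Let $A$ be two-sparse, $2^\ell$-balanced and stored with precision $\ell\ge\log m$. There are a nonsingular diagonal matrix $\Lambda$ and a projector $\Pi$ onto $\ker A$ such that $\Lambda A$ is $K/2$-balanced and $\|\Pi\|\le K$. In $\tilde O(m\ell)$ bit operations we can*

1. *compute the weights of $\Lambda A$ to relative error $2^{-\ell}$, and its sums to absolute error $2^{-\ell}$;*
2. *apply $\Pi$ or $\Pi^T$, with error $2^{-\ell}$, to a vector whose entries have magnitude at most $2^\ell$.*

Let $\rho=2^{-c_0\ell}$ for a sufficiently large constant $c_0$. Set $A^{(0)}=A$, and repeat the following round for $r=0,1,\dots$ until no rows remain.

**ELIMINATION ROUND:**

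1. In each row $i$ of $A^{(r)}$, choose a *pivot* $a_i$ whose magnitude is at least half the largest in the row. Let $e(i)$ be its column. If this column has a second nonzero entry $a_i'$, let $\pi(i)$ be the row of that entry and put $\alpha_i=-a_i'/a_i$. Otherwise put $\alpha_i=0$.
2. Choose a set $I$ of at least a third of the rows such that $\pi(i)\notin I$ for all $i\in I$.
3. For each $i\in I$, record the row $F_i=A^{(r)}_i/a_i$. Add $\alpha_i$ times row $i$ to row $\pi(i)$, if it exists, and delete row $i$. Write the result as $P_rA^{(r)}$.
4. Store a matrix $A^{(r+1)}$ that is $\rho$-close to $P_rA^{(r)}$. Keep the columns $e(i)$ of all deleted rows $i$ exactly zero.

The graph with edges $\{i,\pi(i)\}$ has at most one cycle in each component. It can therefore be 3-colored in linear time, which implements step 2. The number $k$ of rounds is at most $\min(n,\,1+\log_{3/2}n)$.

Step 3 only moves, rescales, merges or deletes the entries of a column. So the matrices remain two-sparse, and the columns $e(i)$ with $i\in I$ do become zero.

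**Claim 4.1.** *Each $A^{(r)}$ is $6^r2^\ell$-balanced and can be stored with precision $O(\ell)$. A round takes $\tilde O(m\ell)$ bit operations.*

*Proof.* Let $\nu$ be the sums of $A^{(r)}$. Since $\alpha_i-1=-\nu_{e(i)}/a_i$, the sums of $P_rA^{(r)}$ are

$$\nu_e'=\nu_e-\sum_{i\in I}\nu_{e(i)}F_{ie}.\tag{4.1}$$

At most two terms of this sum are nonzero, and $|F_{ie}|\le2$. Thus $\|\nu'\|_\infty\le5\|\nu\|_\infty$. Also $\|y\|_\infty\le\|P_r^Ty\|_\infty$, so the second balance condition passes from $A^{(r)}$ to $P_rA^{(r)}$. Claim 2.1 now gives the first assertion. In particular, no row is zero, and the pivots exist.

Formula (4.1) gives each new sum to small absolute error. If a column keeps entries in two different rows, its new weight is an old entry, possibly multiplied by some $\alpha_i$. This is computed to small relative error. Otherwise its new weight is zero. Since $6^k2^\ell=2^{O(\ell)}$, Claim 2.2 shows that precision $O(\ell)$ suffices. □

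Let $F$ be the $n\times m$ matrix of recorded rows, and let $J$ be the set of their pivot columns. Let $T$ be the $n\times n$ matrix whose row $i$ is $a_i^{-1}\chi_i^TP_{r-1}\cdots P_0$, where $r$ is the round that deletes $i$. From now on, $a_i$, $\alpha_i$ and $\pi(i)$ refer to that round.

**Claim 4.2.** *We have $\|F\|\le4k$ and $\|F_J^{-1}\|\le n^4$. Every entry of $TA-F$ has magnitude at most $8k\rho$.*

*Proof.* The rows recorded in one round contribute at most two entries to each column of $F$, each of magnitude at most 2. Hence $\|F\|\le4k$.

Grouped by rounds, $F_J$ is block upper triangular with identity diagonal blocks. In back substitution, each new block of the solution has $\ell_1$ norm at most that of its right-hand side plus four times that of the part already computed. So $\|F_J^{-1}\|\le5^{k-1}\le n^4$.

By Claim 2.1 and induction, $A^{(r)}$ is $((1+\rho)^r-1)$-close to $P_{r-1}\cdots P_0A$. The latter matrix is therefore $4k\rho$-close to $A^{(r)}$. Apply this with $y=\chi_i/a_i$, for which $\|y\|_{A^{(r)}}\le2$. □

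*Proof of Theorem 4.1.* Since $\rho$ is small, Claim 4.2 gives

$$\|TA\|\le4k+1,\qquad\|(TA)_J^{-1}\|\le2n^4 .$$

In particular, $T$ is nonsingular.

Define $\Pi\xi$ by subtracting $(TA)_J^{-1}TA\xi$ from the coordinates $J$ of $\xi$. This is a projector onto $\ker A$, of norm at most $1+2n^4(4k+1)\le K$. Replacing $TA$ by an $O(\ell)$-bit approximation of $F$ changes it by at most $m^{O(1)}\rho$. The matrix $F$ has $O(m\log n)$ nonzero entries, and $F_J$ is triangular with polynomially bounded inverse. Fixed point substitution therefore proves part 2.

For any vector $g$, the vector $y=T^Tg$ is given, in reverse order of deletion, by

$$y_i=\alpha_iy_{\pi(i)}+g_i/a_i .$$

The first term is absent when $\pi(i)$ is undefined. In this order, choose $\bar g_i\in\{1,-1\}$ so that the two terms never have opposite signs. Put $\lambda=T^T\bar g$ and $\Lambda=\operatorname{diag}(\lambda)$. Then

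$$|\lambda_i|=|\alpha_i||\lambda_{\pi(i)}|+1/|a_i| .$$

By induction, $|(T^Tg)_i|\le\|g\|_\infty|\lambda_i|$ for every $g$.

The sums of $\Lambda A$ form the vector $(TA)^T\bar g$, whose entries are at most $4k+1$ in magnitude. Given any $y$, write $\Lambda y=T^Tg$. Then

$$\|y\|_\infty\le\|g\|_\infty\le2n^4\|(TA)^Tg\|_\infty=2n^4\|y\|_{\Lambda A}.$$

So $\Lambda A$ is $K/2$-balanced.

The recurrence for $\lambda$ has no cancellation, so it gives $\lambda$ and the new weights to small relative error. The vector $F^T\bar g$ gives the new sums to absolute error $8kn\rho$. This proves part 1. □

### 4.2 Moving to a new central point

**Theorem 4.2.** *Let $\mathcal P$ be $2t$-short. Let $\hat z$ be a $3\epsilon$-estimate of $z_{\mathcal P}(2^{-t})$ with $O(t\log m)$-bit entries. We can construct a $t$-accessible program $\mathcal P'$ such that $z_{\mathcal P'}(\mu)=z_{\mathcal P}(2^{-t}\mu)/\hat z$ for all $\mu>0$.*

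*Proof.* Write $z=z_{\mathcal P}(2^{-t})$. Choose a diagonal matrix $D$ of powers of two such that the columns of

$$C'=\operatorname{diag}(\hat z)^{-1}CD$$

have norm in $[1/2,2]$, and put $A'=AD$. By Claim 2.3, the entries of $D$ and $D^{-1}$ are at most $m^{O(t)}$. Thus $A'$ is $m^{O(t)}$-balanced and is stored exactly with precision $O(t\log m)$.

The new subspace is $\mathcal W'=C'\ker A'=\operatorname{diag}(\hat z)^{-1}\mathcal W$. With the vectors $\bar p=p/\hat z$ and $\bar q=2^t\hat zq$, it has the required central path. That path is unchanged if we move $\bar p$ along $\mathcal W'$ and $\bar q$ along $\mathcal W'^\perp$. We use this freedom to bring both vectors near $\mathbf 1$.

Let $\Pi$ be the projector of Theorem 4.1 for $A'$. Then

$$Q=C'\,\Pi\,(C'^TC')^{-1}C'^T$$

is a projector onto $\mathcal W'$, with $\|Q\|\le6K$. Define

$$p'=\bar p+Q(\mathbf 1-\bar p),\qquad q'=\mathbf 1+Q^T(\bar q-\mathbf 1).$$

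Then $p'-\bar p\in\mathcal W'$ and $q'-\bar q\in\mathcal W'^\perp$. Since $z$ is central, $\bar p-z/\hat z\in\mathcal W'$ and $\bar q-\hat z/z\in\mathcal W'^\perp$. Therefore

$$p'-\mathbf 1=(I-Q)(z/\hat z-\mathbf 1),\qquad q'-\mathbf 1=Q^T(\hat z/z-\mathbf 1).$$

Every entry of these vectors has magnitude at most $7K\cdot N\cdot4\epsilon<1/4$. So $\mathcal P'=(A',C',p',q')$ is a local program. The entries of $\bar p$ and $\bar q$ are at most $m^{O(t)}$, so Theorem 4.1 computes $p'$ and $q'$ within the required time. □

### 4.3 Halving the parameter with small calls

**Theorem 4.3.** *For a $1$-short program $\mathcal P$, we can compute an $\epsilon$-estimate of $z_{\mathcal P}(1/2)$ with $O(\log m)$-bit entries. This takes $O(\log m)$ small calls and $\tilde O(m)$ other bit operations.*

Write $z_{\mathcal P}(1/2)=z^*=p+C\xi^*$ with $\xi^*\in\ker A$. By Claim 2.3, $1/(20N)\le z_j^*\le10N$.

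Let $h(\zeta)=-\ln\zeta$ for $\zeta\ge1/(40N)$, and continue $h$ to the left by its tangent line. With $z=p+C\xi$, define

$$\Phi(\xi)=\sum_j\bigl(2q_jz_j+h(z_j)\bigr)=\sum_e\Phi_e(\xi_e).$$

Each $\Phi_e$ is convex and $G$-Lipschitz, where $G=100N$. For $\xi\in\ker A$, put $r_j=z_j/z_j^*-1$. Since $2q-1/z^*\in\mathcal W^\perp$,

$$\Phi(\xi)-\Phi(\xi^*)=\sum_j\bigl(h(z_j)-h(z_j^*)+r_j\bigr)\ge\frac16\sum_j\min(r_j^2,|r_j|).\tag{4.2}$$

The inequality uses $r-\ln(1+r)\ge r^2/3$ for $|r|\le1/2$, and convexity outside this interval.

We have $\Phi(0)-\Phi(\xi^*)\le G\|\xi^*\|_1=O(N^2)$. By (4.2), there is an $R=O(N^3)$, with $R\ge1$, such that

$$\xi\in\ker A\ \text{ and }\ \Phi(\xi)\le\Phi(0)+1\quad\Longrightarrow\quad\|\xi-\xi^*\|_\infty\le R.\tag{4.3}$$

Let $\theta=m^{-O(1)}$ be a small power of two, to be fixed at the end. Let $Z$ be the least power of two exceeding $4mKR/\theta$.

For a *shift* $\sigma\in\{0,\dots,4\}$, define thresholds $\tau_0=0$ and $\tau_k=Z^{\sigma+5k}$ for $k\ge1$. Column $e$ lies in *band* $k$ if $\tau_k\le|w_e|<\tau_{k+1}$. A vector $\xi$ is *$\sigma$-admissible* if

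$$|\xi_e|\le R\quad\text{and}\quad|w_e\xi_e|\le\theta\tau_{k+1}\qquad\text{for every }k\text{ and every }e\text{ in band }k .$$

Thus the flow in each band is negligible on the scale of the next band.

**Claim 4.3.** *Every $\Delta\in\ker A$ with $\|\Delta\|_\infty\le R$ is a sum $\Delta^0+\dots+\Delta^4$, where each $\Delta^\sigma$ lies in $\ker A$, is $\sigma$-admissible, and has each coordinate between $0$ and the corresponding coordinate of $\Delta$.*

*Proof.* A *circuit* is a nonzero kernel vector of minimal support. Every kernel vector is a sum of at most $m$ circuits whose nonzero coordinates agree with it in sign [20]. Put $\theta'=\theta/(mR)$. It suffices to find, for each circuit $\zeta$ with $\|\zeta\|_\infty=1$, a shift under which $|w_e\zeta_e|\le\theta'\tau_{k+1}$ throughout every band $k$. We can then group the circuits of $\Delta$ by shift.

A zero column is a circuit for which every shift works. For any other circuit, let $V$ be the set of rows met by its support. The support has at most $|V|+1$ columns. By minimality, its two-entry columns form a connected graph on $V$. This graph is therefore a spanning tree together with at most two more edges.

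Regard $f_e=w_e\zeta_e$ as an ordinary flow on this graph. Since $A\zeta=0$, its vector of excesses has $\ell_1$ norm at most $\sum_e|\nu_e\zeta_e|\le mK$. Let $f'$ and $f''$ be its values on the two extra edges, taken as zero for missing edges. After subtracting the corresponding fundamental circulations, we are left with a tree flow of magnitude at most $mK$ on each edge. So every $|f_e|$ is within $mK$ of zero or of one of the four numbers

$$|f'|,\qquad|f''|,\qquad|f'+f''|,\qquad|f'-f''| .$$

Suppose shift $\sigma$ fails. Since $|f_e|\le|w_e|$, some $|f_e|$ lies in $(\theta'Z^a,Z^a)$, where $a\ge5$ and $a\equiv\sigma\pmod5$. As $\theta'Z^a\ge2mK$, one of the four numbers lies in $(\theta'Z^a/2,\,2Z^a)$. These intervals are disjoint for different $a$, because $Z\ge4/\theta'$. Hence at most four of the five shifts fail. □

Fix a shift. We now build a two-sparse system with small entries that approximately describes the admissible kernel vectors.

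For $k\ge1$, let $\mathcal S_k$ be the partition of the rows into the components formed by the columns with $|w_e|\ge\tau_k$. The sets in these partitions form a laminar family with fewer than $2n$ members. The family is found by sorting the weights and merging components.

The sets in $\mathcal S_1$ are called *roots*. Every other set $S$ lies in a root $\hat S$ and has a unique *level* $k\ge1$, defined by $S\in\mathcal S_{k+1}\setminus\mathcal S_k$. The new system has one row for each set in the family, and the following columns.

- Suppose $e$ is in band $k\ge1$, and its ends lie in different sets $S\ni i(e)$ and $S'\ni j(e)$ of $\mathcal S_{k+1}$. These sets have level $k$ and the same root. The variable $\xi_e$ gets the column
$$\frac{w_e}{\theta\tau_k}(\chi_S-\chi_{S'})+\nu_e\chi_{S'} .$$
- Every other $\xi_e$ gets the column $A_e$ with each end replaced by its root. For a band $k\ge1$, the two roots coincide and only $\nu_e$ remains.
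- Each set $S$ that is not a root has an auxiliary variable $v_S$, with column $\chi_{\hat S}-\chi_S$ and bound $|v_S|\le3mKR$.

Call this matrix $M$. It is two-sparse, and its entries have $O(\log m)$ digits. By construction, the rows belonging to a root $\hat S$ satisfy

$$\sum_{S\subseteq\hat S}\bigl(M(\xi,v)\bigr)_S=\sum_{i\in\hat S}(A\xi)_i .\tag{4.4}$$

For a set $S$ of level $k$, let

$$\partial_S=\sum_{e\text{ in band }k}w_e\xi_e\bigl([i(e)\in S]-[j(e)\in S]\bigr).$$

If $\xi$ is admissible, row $S$ of $M(\xi,v)$ equals $\partial_S/(\theta\tau_k)-v_S$ plus a term of magnitude at most $mKR$.

**Claim 4.4.** *If $\xi\in\ker A$ is admissible, then $M(\xi,v)=0$ for some $v$ within its bounds.*

*Proof.* Add the equations $(A\xi)_i=0$ over a set $S$ of level $k$. Columns in higher bands have both ends or neither end in $S$. Columns in lower bands satisfy $|w_e\xi_e|\le\theta\tau_k$. Since $\theta\tau_k\ge1$, this gives

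$$|\partial_S|\le m\theta\tau_k+mKR\le2mKR\,\theta\tau_k .$$

Some $v_S$ with $|v_S|\le3mKR$ therefore makes row $S$ vanish. The rows of the roots then vanish by (4.4). □

**Claim 4.5.** *Suppose $\xi$ is admissible, $v$ is within its bounds, and $\|M(\xi,v)\|_\infty\le\theta$. Then $\operatorname{dist}(\xi,\ker A)\le\kappa\theta$, where $\kappa=50m^3K^3R$.*

*Proof.* The hypothesis gives $|\partial_S|\le5mKR\,\theta\tau_k$ for every set $S$ of level $k$.

We use (2.1). Let $\|y\|_A\le1$. Then $\|y\|_\infty\le K$, and $|w_e||y_{i(e)}-y_{j(e)}|\le1+K^2$ for every $e$. Obtain $y^k$ from $y$ by making it constant on each set of $\mathcal S_k$, using the value at one member. With $X=2nK^2$, we have $\|y-y^k\|_\infty\le X/\tau_k$.

Consider the expression

$$y^TA\xi=\sum_ew_e\xi_e(y_{i(e)}-y_{j(e)})+\sum_e\nu_e\xi_ey_{j(e)} .$$

In the first sum, replace $y$ by $y^{k+1}$ for the columns of band $k$. In the second sum, replace $y$ by $y^1$. By admissibility, the total change is at most $2m\theta X+mKRX/\tau_1\le3m\theta X$.

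The vector $y^k$ agrees at the two ends of every column in band $k$ or higher. What remains is therefore

$$(y^1)^TA\xi+\sum_{k\ge1}\ \sum_{S\text{ of level }k}\partial_S\,(y^{k+1}_S-y^k_S).$$

By (4.4), the first term is at most $2nK\theta$. The double sum has fewer than $2n$ terms, each at most $10mKRX\theta$. Together these bounds are at most $\kappa\theta$. □

*Proof of Theorem 4.3.* Start with $\xi=0$. In each round, let

$$\psi_e(a)=\Phi_e(\xi_e+a)-\Phi_e(\xi_e),$$

and do the following for each of the five shifts.

For $e$ in band $k$, let $R_e$ be the largest power of two not exceeding $\min(R,\theta\tau_{k+1}/|w_e|)$. Note that $R_e\ge\theta$. Let $\bar\psi_e$ be the piecewise linear interpolant of $\psi_e$ at $0,\pm\theta,\pm2\theta,\pm4\theta,\dots,\pm R_e$. By convexity, $\bar\psi_e\ge\psi_e$. Solve approximately

$$\min\sum_e\bar\psi_e(a_e)\qquad\text{s.t.}\quad M(a,v)=0,\quad|a_e|\le R_e,\quad|v_S|\le3mKR.\tag{4.5}$$

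With one variable for each linear piece, this is a feasible two-sparse program with $O(m\log m)$ columns. We round the slopes and the answer to $O(\log m)$ digits, finely enough that the total errors in the residual and in the cost are at most $\theta$. So (4.5) takes one small call. Of the five answers, we add the cheapest $a$ to $\xi$.

Every answer is admissible. By Claim 4.5, after $r$ rounds there is a $\bar\xi\in\ker A$ with $\|\xi-\bar\xi\|_1\le r\kappa\theta$. Let $g_r=\Phi(\xi)-\Phi(\xi^*)$, and suppose that $\Phi(\bar\xi)\le\Phi(0)+1$. By (4.3), Claim 4.3 applies to $\Delta=\xi^*-\bar\xi$.

Each $\psi_e$ is convex and vanishes at zero, so $\psi_e(\eta a)\le\eta\psi_e(a)$ for $0\le\eta\le1$. Consequently,

$$\sum_\sigma\sum_e\psi_e(\Delta_e^\sigma)\le\sum_e\psi_e(\Delta_e)\le-g_r+Gr\kappa\theta .$$

By Claim 4.4, $\Delta^\sigma/2$ is feasible in (4.5) for shift $\sigma$. Consider a coordinate $a=\Delta_e^\sigma$. If $|a|\ge\theta$, there is a breakpoint $a'$ between $a/2$ and $a$, and

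$$\bar\psi_e(a/2)\le\frac{a}{2a'}\,\psi_e(a')\le\frac12\psi_e(a).$$

If $|a|<\theta$, then $\bar\psi_e(a/2)\le\frac12\psi_e(a)+G\theta$. Taking the best of the five shifts, we obtain

$$g_{r+1}\le0.9\,g_r+O\bigl(G(r\kappa+m)\theta\bigr).$$

Now fix $r^*=O(\log m)$ with $0.9^{r^*}g_0\le\epsilon^2/200$. None of $r^*$, $G$ and $\kappa$ depends on $\theta$. A sufficiently small $\theta=m^{-O(1)}$ therefore maintains $\Phi(\bar\xi)\le\Phi(0)+1$ in all $r^*$ rounds. At the end it gives

$$\Phi(\bar\xi)-\Phi(\xi^*)\le\epsilon^2/100,\qquad\|\xi-\bar\xi\|_1\le\epsilon/(160N).$$

By (4.2), each coordinate of $p+C\bar\xi$ is within relative error $\epsilon/4$ of $z^*$. Passing to $p+C\xi$ adds at most $\epsilon/4$. So $p+C\xi$ is an $\epsilon$-estimate of $z^*$, and we return it. □

## 5 The Starting Point

As in [13], we start at the center of the capacity constraints, which is explicit. Every subdeterminant of $A$ has magnitude at most $B=(2\gamma)^n$.

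First, replace each infinite capacity by $2m^2\gamma BU+1$. By Cramer's rule, this exceeds every coordinate of every vertex of (1.1). Call the result the *capped program*.

Next, let $r=b-Au/2$. For each row $i$, add artificial columns $\chi_i$ and $-\chi_i$. Give them cost $nBU+1$, and capacities $2\max(r_i,0)+2$ and $2\max(-r_i,0)+2$ respectively. Call the result the *extended program*.

From now on, $A,c,u,m$ refer to the extended program. It is two-sparse, its data are integers of $O(L)$ bits, and $B$ still bounds its subdeterminants. The center $u/2$ of its box is feasible.

**Claim 5.1.** *Let $x,y$ be optimal primal and dual solutions of the extended program.*

1. *If an artificial variable is positive, then (1.1) is infeasible.*
2. *Otherwise, if a column whose capacity was infinite has negative reduced cost, then (1.1) is unbounded.*
3. *Otherwise, $x$ and $y$ give optimal solutions of (1.1) and its dual.*

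*Proof.* If (1.1) is feasible, it has a vertex, so the capped program is feasible. The capped program then has a basic optimal dual solution with entries of magnitude at most $nBU$. This solution gives every artificial column a positive reduced cost. So all artificial variables vanish in every optimum of the extended program, which proves part 1.

In part 2, every optimum of the capped program saturates a substituted capacity. Hence no vertex of (1.1) is optimal, and the feasible program (1.1) is unbounded. In part 3, complementary slackness holds for (1.1). □

To remove degeneracy we perturb the data. Let $H=2^{\lceil L\rceil}m^{n+1}$, and let $\delta_0$ be the largest power of two not exceeding $1/(4mB^2H)$. Draw the entries of $b^\circ$ and $c^\circ$ independently and uniformly from $\{1,\dots,H\}$. The *perturbed program* has

$$b'=b+\delta_0b^\circ,\qquad c'=c+\delta_0c^\circ .$$

**Theorem 5.1.** *The perturbed program is equivalent to a local program $\mathcal P_0$ that is $t$-accessible for every $t\ge L$. Its coordinates are $z_{2e-1}=2x_e/u_e$ and $z_{2e}=2(u_e-x_e)/u_e$. Its objective is $N+c'^Tx/\mu_0$, where $\mu_0=2^{O(L)}$.*

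*Proof.* Obtain $x^0$ from $u/2$ by adding $\delta_0b_i^\circ$ to the variable of each artificial column $\chi_i$. This point is feasible, and its coordinate vector $p$ lies in $[3/4,5/4]^N$.

Substitute $x=x^0+u\xi/2$. The matrix becomes $A\operatorname{diag}(u/2)$. It is $2^{O(L)}$-balanced because of the artificial columns. Each column of $C$ has entries $1$ and $-1$.

Let $\mu_0=2^{O(L)}$ be a power of two exceeding every $|c_e'|u_e$. Put $q_{2e-1}=1+c_e'u_e/(2\mu_0)$ and $q_{2e}=1$. All data are rationals of $O(L)$ bits. □

## 6 Stability

We now show that $O(t\log m)$ bits of a balanced local program determine its central path for the next $t$ halvings.

**Claim 6.1.** *Let $\mathcal P$ and $\tilde{\mathcal P}$ be local programs. Suppose $\tilde A$ is $\rho$-close to $A$, with $\rho\le1/2$, and corresponding entries of $C,p,q$ differ by at most $\rho$. For $\mu\le1$, the two central points satisfy*

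$$\sum_j\ln^2(\tilde z_j/z_j)=O(N^2\rho/\mu).$$

*Proof.* Let $a=z-p\in\mathcal W$ and $d=s-q\in\mathcal W^\perp$, and define $\tilde a$ and $\tilde d$ likewise. By Claim 2.3, all four vectors have $\ell_1$ norm $O(N)$.

Write $\tilde a=\tilde C\tilde\xi$, with $\tilde\xi\in\ker\tilde A$ and $\|\tilde\xi\|_1=O(N)$. By Claim 2.1, $\tilde\xi$ is within $O(N\rho)$ of $\ker A$. Hence $\tilde a$ is within $O(N\rho)$ of $\mathcal W$, and $|\tilde a^Td|=O(N^2\rho)$. By symmetry, $|a^T\tilde d|=O(N^2\rho)$. Since $a^Td=\tilde a^T\tilde d=0$, we get

$$\mu\sum_j\frac{(z_j-\tilde z_j)^2}{z_j\tilde z_j}=-(z-\tilde z)^T(s-\tilde s)=O(N^2\rho).$$

Finally, $(r-1)^2/r\ge\ln^2r$ for all $r>0$. □

**Theorem 6.1.** *From a $t$-accessible program $\mathcal P$, we can compute in $\tilde O(mt)$ bit operations a $t$-short program whose central point at $\mu=2^{-t}$ is an $\epsilon2^{-t}$-estimate of $z_{\mathcal P}(2^{-t})$.*

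*Proof.* Scale the columns of $A$ and $C$ by the same powers of two, so that the columns of $C$ have norm in $[0.6,1.5]$. Then replace $A$ by the $K/2$-balanced matrix $\Lambda A$ of Theorem 4.1. Neither operation changes $\mathcal W$.

Using Theorem 4.1, round the resulting program to precision $\ell=c_1t\lceil\log m\rceil$, keeping $p$ and $q$ in $[1/2,2]^N$. By Claim 2.2, the rounded matrix is $O(K^22^{-\ell})$-close to $\Lambda A$. By Claim 2.1 it is $K$-balanced. Claim 6.1 gives the required estimate when $c_1$ is a sufficiently large absolute constant. □

The constant $c_1$ does not depend on the precision of the input. So the constants in Definition 3.2 do not grow along the recursion.

It remains to bound the exponents of the weights. In Theorem 4.1, $\|\lambda\|_\infty\le2^\ell\|\lambda\|_A\le2^\ell K$. Thus TRUNCATE and RECENTER with parameter $t$ enlarge the entries by a factor $m^{O(t)}$. The parameters halve along a chain of nested calls, so all entries stay below $m^{O(L)}$.

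An elimination round enlarges the largest entry by at most a constant factor, since $|\alpha_iA^{(r)}_{ie}|=|a_i'F_{ie}|\le2|a_i'|$. Nonzero stored entries have magnitude at least $m^{-O(L)}$. Hence every exponent has $O(\log(mL))$ bits.

## 7 Recovering the Exact Solution

By a *basis* we mean $n$ independent columns $J$, together with a choice of the lower or upper bound for every other variable.

**Theorem 7.1.** *There is a power of two $t_0=\Theta(L)$, with $t_0\ge L$, for which the following holds with probability at least $1-2^{-L}$. Every $3\epsilon$-estimate of $z_{\mathcal P_0}(2^{-t_0})$ identifies an optimal basis of the extended program.*

*The primal and dual solutions of a proposed basis can be computed and checked exactly in $\tilde O(mL)$ bit operations.*

*Proof.* Fix $J$. The perturbation changes each basic variable and each nonbasic reduced cost by $\delta_0$ times a nonzero linear form in $(b^\circ,c^\circ)$. These forms do not depend on which bounds the nonbasic variables take. There are at most $m^{n+1}$ forms in all, and each vanishes with probability at most $1/H$. Suppose that none vanishes.

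By Cramer's rule, every change then has magnitude between $\delta_0/B$ and $1/(2B)$. Before the perturbation, the reduced costs and the signed distances of basic variables from their bounds were either zero or of magnitude at least $1/B$. So the nonzero ones keep their signs, and all of these quantities now have magnitude at least $\delta_0/B$.

It follows that the perturbed program has a unique optimum $x^*$, with a unique basis, and that this basis is optimal for the extended program. Each of the $2m$ slacks of $x^*$ is either zero or at least $\delta_0/B$. The zero slacks specify the basis.

Let $x$ correspond to $z_{\mathcal P_0}(\mu)$. Its cost exceeds the optimum by at most $N\mu\mu_0$. The bound on the reduced costs gives

$$\sum_{e\text{ nonbasic}}|x_e-x_e^*|\le N\mu\mu_0B/\delta_0 .$$

The entries of $A_J^{-1}A$ have magnitude at most $B$, so $\|x-x^*\|_\infty\le N\mu\mu_0B^2/\delta_0$. For $\mu=2^{-t_0}$ and a suitable $t_0=\Theta(L)$, this is at most $\delta_0/(10B)$. Every slack of $x$ is then at most $0.1\,\delta_0/B$ or at least $0.9\,\delta_0/B$. A $3\epsilon$-estimate distinguishes the two cases.

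Finally, a square two-sparse matrix has a row with at most two nonzero entries. Pivoting in such a row takes $O(1)$ arithmetic operations and preserves two-sparsity. So $O(n)$ operations solve the systems with $A_J$ and $A_J^T$, or detect singularity. The numbers in this elimination are ratios of minors and have $O(L)$ bits. Forming the right-hand side and checking all bounds and reduced costs takes $O(m)$ more such operations. With fast integer arithmetic, each costs $\tilde O(L)$ bit operations. □

## 8 Extensions

### 8.1 Two variables per inequality

**Theorem 8.1.** *Consider a linear program $\max\{b^Ty:A^Ty\le c\}$ with integer data, $n$ variables and $m\ge n$ inequalities, each involving at most two variables. It can be solved exactly within the bounds of Theorems 3.2 and 3.3.*

*Proof.* Solve (1.1) with infinite capacities. If it has an optimum, the dual solution is the answer. If it is unbounded, the inequalities are infeasible. If it is infeasible, solve it again with $b=0$. This decides whether the inequalities are feasible, in which case the maximum is unbounded. □

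For polynomially bounded data, the expected time is $\tilde O(mn+n^{5/2})$. For feasibility alone, the strongly polynomial algorithms of Hochbaum and Naor [10] and of Cohen and Megiddo [4] use $\tilde O(mn^2)$ and expected $\tilde O(n^3+mn)$ arithmetic operations, respectively.

### 8.2 The remaining gap

Take an uncapacitated path with gain $\gamma$ on every edge, a supply of $U$ at its first node, and free disposal at its last. The unique feasible flow has values $U,U\gamma,U\gamma^2,\dots$. Writing them down takes $\Omega(n^2\log\gamma+n\log U)$ bits.

For $m=O(n)$, the overhead $\tilde O(mL)$ in Theorem 3.2 is therefore optimal up to logarithmic factors, for any algorithm that lists the flow values in binary. On such networks, Theorem 3.3 remains a factor of about $\sqrt n$ above this bound. That factor comes entirely from the approximate solver.
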